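# The Effective Size of a Deep Network: Optimal Compression Independent of Width, Depth, and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the number of neurons needed to reproduce a deep network is bounded with no reference to the size of that network. The weight matrices have spectral norm at most one, the biases are arbitrary, and the activation satisfies the viscous eikonal inequality $\sigma'^2+\varepsilon|\sigma''|\le1$, as softplus and log-cosh do. On a ball of radius $R$, every such network is uniformly within $\eta$ of an ordinary multilayer perceptron of width $O(\eta^{-2}\log^3(1/\eta))$ and depth $O(\log(1/\eta))$. The constants depend on $R$ and $\varepsilon$ alone, and the exponent $2$ is optimal. At accuracy $\varepsilon/4$, the worst-case size over these activations is $\exp\widetilde\Theta(R^2/\varepsilon^2)$. Smoothness cannot replace the inequality, since no size-free bound exists for tanh. For fixed $R/\varepsilon$, softplus networks of every depth also collapse to one hidden layer of polynomial width, and are agnostically learnable in polynomial time under every distribution.

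## 1 Introduction

<p align="center"><i>How many neurons does a deep network use?</i></p>

A large network, the teacher, can often be replaced by a much smaller one, the student. The closest general theorem is due to Wang, Wang and Ziyin (2026). For a fixed teacher with analytic activation and effective input dimension $d$, they obtain a student of the same depth and of width $O(\log^d(1/\eta))$ at error $\eta$. The teacher's width disappears from this bound, but its depth remains, and the dimension sits in the exponent. Other compression results retain one of these quantities, or assume bounded Frobenius or path norms, which exclude even wide orthogonal layers (Appendix A). This leaves open whether spectral norms alone can bound the size of a student, and at what rate.

For ReLU they cannot. Spectrally normalized ReLU networks approximate every 1-Lipschitz function (Goujon, 2026; Murari et al., 2026), and the function $|x|$ already needs width $\Omega(d)$ (Lemma B.4). The answer changes when the maximum in ReLU is replaced by a log-sum-exp at any temperature $\varepsilon>0$. The resulting activation satisfies

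$$\sigma'(z)^2+\varepsilon|\sigma''(z)|\le 1. \tag{1}$$

Under (1), a neuron can bend a signal only by dissipating part of it. The total dissipation is bounded by the energy of the input, however many layers there are.

**Contributions.** With $\rho=R/\varepsilon$, the following are proved.

1. Every teacher has a student of width $\widetilde O(\eta^{-2})$ and logarithmic depth, with uniform error $\eta$. Width $\Omega(\eta^{-2})$ is necessary (Theorem 4.1).
2. The logarithm of the required size is $O(\rho^2\log\rho+\rho\log(R/\eta))$. At $\eta=\varepsilon/4$, log-cosh networks attain this up to powers of $\log\rho$ (Theorem 5.1).
3. For tanh, and for GELU and SiLU scaled to be exactly 1-Lipschitz, no size-free bound exists (Proposition 5.2).
4. Softplus and log-cosh teachers have one-hidden-layer students of size polynomial in $1/\eta$, and can be learned in polynomial time (Theorem 6.1).

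**Notation.** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $B_R=\{x:|x|\le R\}$. The letters $c,C$ denote positive constants that depend only on their subscripts.

## 2 Background

**Viscous Activations.** A function $\sigma\in C^2(\mathbb R)$ is *$\varepsilon$-viscous* if it satisfies (1). For softplus, $\varepsilon\log(1+e^{z/\varepsilon})$, the left side of (1) equals $\sigma'$. For log-cosh, $\varepsilon\log\cosh(z/\varepsilon)$, it equals $1$, so log-cosh solves a stationary viscous Hamilton–Jacobi equation. The class is convex, is closed under translations, and contains $z\mapsto sz$ for $|s|\le1$.

**Teachers and Students.** A *teacher* is a network

$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l),\qquad f(x)=\langle u,h_L\rangle+b,$$

with $\|W_l\|\le1$ and $|u|\le1$. Its input dimension, depth, widths and biases are arbitrary. A *student* is a network of the same form with unconstrained weights. The *effective size* $N_\sigma(R,\eta)$ is the least $N$ such that every teacher is within $\eta$, uniformly on $B_R$, of a student with at most $N$ hidden neurons. The activation $\sigma$ is always non-affine.

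**Other Norm Bounds.** The upper bounds in Sections 3–5 allow each neuron its own viscous activation. Suppose $\|W_l\|\le M_l$, and put $P_l=M_1\cdots M_l$. Dividing layer $l$ by $P_l$ normalizes the weights and produces the activation $\sigma(P_lz)/P_l$. The bounds therefore hold with viscosity $\varepsilon/\max_lP_l$, and with the error multiplied by $|u|P_L$.

Any activation with bounded first and second derivatives becomes viscous after division by a constant. At fixed depth, the rate $\widetilde O(\eta^{-2})$ thus holds for all such activations, independently of width and dimension.

Dividing inputs, pre-activations and outputs by $\varepsilon$ reduces to $\varepsilon=1$ and $R=\rho$. This normalization is used in Section 3, in Propositions 4.2 and 4.3, and in the proofs.

## 3 From a Deep Network to a Triangular System

**The Normal Form.** Number the hidden neurons $1,\dots,\nu$ layer by layer, and give the output the last index $*$. Let $\beta_n$ be the pre-activation of neuron $n$ at $x=0$, and $\beta_n+z_n(x)$ its pre-activation at $x$. Put $z_*=f(x)-f(0)$ and

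$$\sigma_n(z)=\sigma(\beta_n+z)-\sigma(\beta_n)=s_nz+r_n(z),\qquad s_n=\sigma'(\beta_n),$$

$$\lambda_n=1-s_n^2,\qquad q_n=r_n/\lambda_n .$$

Regard the residuals $r_k$ as additional inputs to the linear network with slopes $s_n$. This defines vectors $v_n$ and a strictly lower triangular matrix $J$ with

$$z_n=\langle v_n,x\rangle+\sum_{k<n}J_{nk}\,r_k(z_k)=\langle\alpha_n,y(x)\rangle. \tag{2}$$

Here $\alpha_n=(v_n,(\sqrt{\lambda_k}J_{nk})_k)$, $y(x)=(x,\xi(x))$, and $\xi_k(x)=\sqrt{\lambda_k}\,q_k(z_k)$.

**Lemma 3.1 (Dissipation).** *Each $\lambda_n$ is positive, and the following hold.*

1. *$q_n(0)=q_n'(0)=0$ and $|q_n''(z)|\le e^{2|z|}$.*
2. *$|J_{nk}|\le1$, $|\alpha_n|\le1$, and $\sum_{n\le\nu}\lambda_n\langle\alpha_n,y\rangle^2\le4|y|^2$ for every vector $y$.*
3. *For $x\in B_\rho$, one has $|z_n|\le\rho$, $|y(x)|\le2\rho e^\rho$, and*
$$\sum_{n\le\nu}|z_n\,r_n'(z_n)|\le\rho^2,\qquad \sum_{n\le\nu}\lambda_nz_n^2\le\rho^2e^{2\rho}.$$

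*Proof.* See Appendix B. □

**Importance.** Put $\pi_*=1$ and define, from the last neuron backwards,

$$m_k=\tfrac12\sum_{n>k}\pi_nJ_{nk}^2,\qquad \pi_k=\lambda_km_k. \tag{3}$$

Since $\sum_k\lambda_kJ_{nk}^2\le|\alpha_n|^2\le1$, summing (3) gives $\sum_{k\le\nu}\pi_k\le\frac12(1+\sum_{k\le\nu}\pi_k)$. Hence, for $0<\delta\le\frac12$ and $I=\{k\le\nu:m_k\ge\delta^2\}$,

$$\sum_{k\le\nu}\pi_k\le1,\qquad \sum_{k\in I}\lambda_k\le\delta^{-2}. \tag{4}$$

The numbers $m_k$ are computed at the single input $0$, yet they control the influence of each neuron on the whole ball.

**Proposition 3.2 (Linearizing unimportant neurons).** *Let $\tilde f$ be obtained by setting $r_k=0$ for $k\notin I$. Then $|f-\tilde f|\le C_\rho\delta$ on $B_\rho$. If $\rho\ge2$, then also $|f-\tilde f|\le\rho^{C\rho}\delta^{1/(1+\rho)}$ on $B_\rho$.*

*Proof.* See Appendix B. □

## 4 The Optimal Compression Rate

**Theorem 4.1 (Size-free compression).** *Let $\sigma$ be $\varepsilon$-viscous, $\rho=R/\varepsilon$, and $0<\eta\le\varepsilon/2$. Every teacher is within $\eta$ on $B_R$ of a student with*

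$$\text{width}\le C_\rho\,(\varepsilon/\eta)^2\log^3(\varepsilon/\eta),\qquad \text{depth}\le C_\rho\log(\varepsilon/\eta).$$

*Conversely, for all small $\eta$, some teacher with one hidden layer requires at least $c_{\sigma,R}\,\eta^{-2}$ neurons in the first layer of any student.*

*Proof.* See Appendix B. □

Proposition 3.2 alone does not give a small network. It bounds the sum of the surviving $\lambda_k$, and arbitrarily many neurons with tiny $\lambda_k$ may remain, spread over arbitrarily many layers. Two further steps reduce the depth and then the width. Both concern $\tilde f$, so $q_k=0$ outside $I$. Put $B=1+2\rho e^\rho$.

**Depth.** The vector $\xi(x)$ is the fixed point of the map

$$\Phi_x(\xi)_n=\sqrt{\lambda_n}\,q_n(\langle\alpha_n,(x,\xi)\rangle),$$

which updates all neurons simultaneously. Iterating this map converges quickly, provided the input is switched on gradually.

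**Proposition 4.2 (Unrolling).** *There are $T$ and numbers $\tau_j\in[0,1]$, depending only on $\rho$, with $\tau_j=1$ for $j\ge T$ and the following property. For $x\in B_\rho$, put $\xi^0=0$, $\xi^{j+1}=\Phi_{\tau_jx}(\xi^j)$ and $y^j=(\tau_jx,\xi^j)$. Then $|y^j|\le B$ for all $j$, and $|y^j-y(x)|\le2^{T-j}$ for $j\ge T$.*

*Proof.* See Appendix B. □

**Width.** A *weighting* is a nonnegative vector $t$, indexed by the neurons and $*$, with $t_*=1$. Define

$$|p|_t^2=\sum_{k\le\nu}t_k\lambda_k|p_k|^2,\qquad \|e\|_t^2=\sum_{n\le *}t_n\pi_n|e_n|^2,$$

$$\ell^t(y)_n=\sum_{k\in I}(t_k-1)J_{nk}\lambda_k\,q_k(\langle\alpha_k,y\rangle).$$

**Proposition 4.3 (Uniform sampling).** *For every $\kappa>0$ there are weightings $t,t'$, each supported on $*$ and at most $S\le C_{\rho,\kappa}\delta^{-2}\log^3(1/\delta)$ elements of $I$, such that the following hold, also with $t$ and $t'$ exchanged.*

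- *(a) $\sum_nt'_n\pi_nJ_{nk}^2\le4m_k$ whenever $k\le\nu$ and $t_k>0$.*
- *(b) $\sum_{k\le\nu}t_k\lambda_k\langle\alpha_k,y\rangle^2\le5|y|^2$ for all $y$.*
- *(c) $\|\ell^t(y)\|_{t'}\le\kappa\delta$ for all $|y|\le B$.*

*Proof.* See Appendix B. □

The student runs the unrolled iteration on these two samples, using them in alternate layers. Its construction requires no data.

## 5 The $\varepsilon$ Parameter: The Price of Low Viscosity

The constant $C_\rho$ above is very large. A second construction gives up the optimal power of $\eta$ and determines the dependence on $\rho$.

**Theorem 5.1 (Dependence on viscosity).** *Let $\sigma$ be $\varepsilon$-viscous, $\rho=R/\varepsilon\ge2$, and $0<\eta\le R/2$. Then*

$$\log N_\sigma(R,\eta)\le C\bigl(\rho^2\log\rho+\rho\log(R/\eta)\bigr).$$

*For large $\rho$, log-cosh satisfies $\log N_\sigma(R,\varepsilon/4)\ge c\rho^2/\log^2\rho$, and softplus satisfies $\log N_\sigma(R,R/20)\ge c\rho$.*

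*Proof.* See Appendix B. □

A non-affine viscous activation never attains slope $\pm1$. Analytic activations that do attain it behave differently.

**Proposition 5.2 (Smoothness does not suffice).** *Let $\sigma$ be real-analytic and non-affine, with $|\sigma'|\le1$ and equality at some point. Then $N_\sigma(R,R/32)=\infty$ for every $R>0$.*

*Proof.* See Appendix B. □

## 6 Consequences for Shallow Networks and Learning

For softplus and log-cosh, Lemma 3.1 also bounds the Taylor tensors of the teacher. This removes depth altogether, at polynomial cost.

**Theorem 6.1 (One hidden layer, polynomial time).** *Let $\sigma$ be softplus or log-cosh at viscosity $\varepsilon$. Let $\rho=R/\varepsilon\ge1$, $0<\eta\le\varepsilon/2$, and $Q=(\varepsilon/\eta)^{\exp(C\rho)}$.*

1. *Every teacher is within $\eta$ on $B_R$ of a student with one hidden layer of width at most $Q$.*
2. *Fix a loss that is convex and 1-Lipschitz in the prediction. For every distribution of labelled examples with inputs in $B_R\subset\mathbb R^d$, kernel stochastic gradient descent uses at most $Q$ examples and $dQ$ arithmetic operations and loss subgradients. Its expected risk exceeds that of every teacher with $|f(0)|\le R$ by at most $\eta$.*

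*Proof.* See Appendix B. □

## 7 Conclusion

At positive viscosity, a spectrally normalized network uses at most $\widetilde O(\eta^{-2})$ neurons at accuracy $\eta$, and some networks need $\Omega(\eta^{-2})$. Width, depth and input dimension do not enter this count. The ratio of input radius to viscosity does, and necessarily at an exponential rate.

## Appendix A. Related Work

**Width-independent compression.** The bound of Wang, Wang and Ziyin (2026) is smaller than that of Theorem 4.1 when $d$ is fixed and $\eta\to0$. It is larger once $d$ exceeds a constant multiple of $\log(1/\eta)/\log\log(1/\eta)$, and it keeps the teacher's depth. Rauchwerger et al. (2026) use weak regularity to compress networks with dense computational graphs at a given depth. Vaintrob and Hänni (2026) compress mean-field Bayesian networks to a width polynomial in $d$, with exponent $O(L)$. Arora et al. (2018) compress under noise-stability assumptions on the data.

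**Stronger norms.** Sampling the neurons of a shallow network of bounded $\ell_1$ norm goes back to Maurey and to Barron (1993). Uniform versions are due to Yukich et al. (1995). Barron and Klusowski (2018) sample paths of a deep network from a Markov chain under a path-norm bound. Definition (3) also comes from a Markov chain, whose transitions are squared Jacobian entries weighted by dissipation. Golowich et al. (2018) remove depth under a bounded product of Schatten norms of finite order. Magen and Shamir (2023) remove dimension under a Frobenius bound on the first layer.

**Kernel methods.** Embedding a network in a dot-product kernel space is the method of Shalev-Shwartz et al. (2011) for one neuron, and of Zhang et al. (2016) for fixed depth and $\ell_1$-bounded weights. Vardi et al. (2022) combine Taylor expansion with spectral norms to bound sample complexity for one hidden layer, and for power activations at fixed depth. Theorem 6.1 follows these approaches and makes the estimates uniform in depth.

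**Techniques.** Viewing a network as a linear system in feedback with slope-restricted nonlinearities is standard in control (Fazlyab et al., 2019). Lemma B.2 is the perceptron covering argument of Zhang (2002). Lemma B.3 adapts the chaining of Rudelson and Vershynin (2008) and Srebro et al. (2010). The second bound of Proposition 3.2 interpolates an analytic family in the manner of Stein (1956).

## Appendix B. Proofs

Throughout, $\chi_i$ are independent uniform signs. Three standard facts are used: symmetrization, the contraction principle (both in Ledoux and Talagrand, 1991), and the inequality

$$\mathbb P\Bigl(\Bigl|\sum\chi_iw_i\Bigr|>s\Bigr)\le2\exp\Bigl(-\frac{s^2}{2\sum|w_i|^2}\Bigr) \tag{5}$$

for vectors $w_i$ in a Hilbert space (Pinelis, 1994).

### Proof of Lemma 3.1 (Dissipation)

By (1), $|(1-\sigma'^2)'|\le2(1-\sigma'^2)$. Gronwall's inequality gives

$$e^{-2|z|}\lambda_n\le1-\sigma_n'(z)^2\le e^{2|z|}\lambda_n. \tag{6}$$

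Thus $\lambda_n=0$ would force $\sigma$ to be affine. Claim 1 follows from (1) and (6).

Each $J_{nk}$ is an entry of a product of contractions. Now run the linear network on an arbitrary $y=(x,\xi)$, so that neuron $n$ outputs $s_nz_n+\sqrt{\lambda_n}\xi_n$. Then

$$z_n^2+\xi_n^2=(s_nz_n+\sqrt{\lambda_n}\xi_n)^2+(\sqrt{\lambda_n}z_n-s_n\xi_n)^2 .$$

Summing layer by layer and using $\|W_l\|\le1$ gives $z_n^2\le|y|^2$ and $\sum_n(\sqrt{\lambda_n}z_n-s_n\xi_n)^2\le|y|^2$. The triangle inequality completes Claim 2.

In the actual network, the dissipations $D_n=z_n^2-\sigma_n(z_n)^2$ telescope to $\sum D_n\le\rho^2$, and $|z_n|\le\rho$. By Cauchy–Schwarz on the interval between $0$ and $z_n$,

$$D_n\ge|z_n|\int(1-\sigma_n'^2)\ge|z_n|\int|\sigma_n''| .$$

Hence $D_n$ dominates $|z_nr_n'(z_n)|$, $|r_n(z_n)|$ and, by (6), $e^{-2\rho}\lambda_nz_n^2$. Finally, $|\xi(x)|^2=\sum|r_n(z_n)q_n(z_n)|\le\rho^2e^{2\rho}$. □

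### A Volterra estimate

For a weighting $t$ and a complex vector $p$, define $(V^t_pe)_n=\sum_{k<n}J_{nk}t_k\lambda_kp_ke_k$.

**Lemma B.1.** *Suppose $t,t'$ satisfy condition (a) of Proposition 4.3. Then $\|V^t_pe\|_{t'}\le2|p|_t\|e\|_t$. If $c_k\ge t_k\lambda_k|p_k|^2$ and $\Omega_n=\prod_{k<n}(1+64c_k)$, then*

$$\|\Omega^{-1/2}V^t_pe\|_{t'}\le\tfrac14\|\Omega^{-1/2}e\|_t .$$

*Proof.* Telescoping gives $\sum_{k<n}c_k\Omega_k\le\Omega_n/64$. By Cauchy–Schwarz,

$$|(V^t_pe)_n|^2\le\frac{\Omega_n}{64}\sum_kJ_{nk}^2\,t_k\lambda_k\frac{|e_k|^2}{\Omega_k}.$$

Multiply by $t'_n\pi_n/\Omega_n$, sum over $n$, and use (a) and $\lambda_km_k=\pi_k$. The same computation without $\Omega$ proves the first claim. □

By (3), the lemma applies to $t=t'=\mathbf 1$. In that case,

$$e=V^{\mathbf 1}_pe+\ell\quad\Longrightarrow\quad|e_*|\le\tfrac43\exp(32|p|_{\mathbf 1}^2)\,\|\ell\|_{\mathbf 1}. \tag{7}$$

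### Proof of Proposition 3.2 (Linearization)

For $\theta\in[0,1]$, let $f^\theta$ use the residual $\theta r_k$ at each $k\notin I$. Its activations are viscous by convexity, and it has the same $s_n,\lambda_n,J$ and $m_k$. Lemma 3.1 therefore applies to it.

Fix $\theta$ and $x\in B_\rho$. Let $z_n$ be the centered pre-activations of $f^\theta$, and let $s_n+\Delta_n$ be the slopes of its activations there. Let $a_k$ be the derivative of the output with respect to the output of neuron $k$. Then

$$|\partial_\theta f^\theta(x)|=\Bigl|\sum_{k\notin I}a_kr_k(z_k)\Bigr|\le\rho^2e^{4\rho}\max_{k\notin I}|a_k|, \tag{8}$$

$$\sum|\Delta_nz_n|\le\rho^2,\qquad|\Delta_n|\le\lambda_n|z_n|e^{2|z_n|}. \tag{9}$$

Let $F(\zeta)$ be the chain-rule expression for $a_k$, with each slope replaced by $s_n+\Delta_ne^{\zeta|z_n|}$. This is a finite exponential sum with $F(0)=a_k$. It equals $e_*$ in (7), with $p_n=\Delta_ne^{\zeta|z_n|}/\lambda_n$ and $\ell_n=J_{nk}$. Since $\|\ell\|_{\mathbf 1}^2=2m_k$,

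$$|F(\zeta)|\le2\sqrt{m_k}\,\exp\Bigl(32\sum_n\Delta_n^2e^{2|z_n|\operatorname{Re}\zeta}/\lambda_n\Bigr). \tag{10}$$

At $\zeta=0$ the sum is at most $\rho^2e^{2\rho}$, by (9). Thus $|a_k|\le C_\rho\sqrt{m_k}$, and (8) gives the first bound.

Now let $\rho\ge2$. On $\operatorname{Re}\zeta=-1$, the sum in (10) is at most $\rho^2$. On $\operatorname{Re}\zeta\le1/\rho$, each modified slope has modulus at most $1+e|\zeta||\Delta_nz_n|$. Multiplying the norms of the layers gives $|F(\zeta)|\le\exp(e\rho^2|\zeta|)$ there.

On the strip $-1\le\operatorname{Re}\zeta\le1/\rho$, put

$$H(\zeta)=F(\zeta)\exp(2\rho^2w\log w),\qquad w=1/\rho-\zeta .$$

For fixed $\operatorname{Re}w\ge0$, the quantity $\operatorname{Re}(w\log w)$ decreases with $|\operatorname{Im}w|$. On $\operatorname{Re}w=0$ it equals $-\frac\pi2|\operatorname{Im}w|$. Hence $H$ is bounded and continuous on the strip, with $|H|\le e^{3\rho}$ on the right edge and $|H|\le e^{34\rho^2}\sqrt{m_k}$ on the left edge. At $\zeta=0$, the three-lines theorem gives the left edge the weight $1/(1+\rho)$. Since $|H(0)|=\rho^{-2\rho}|a_k|$,

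$$|a_k|\le\rho^{2\rho}e^{37\rho}\,m_k^{1/(2+2\rho)} .$$

Together with (8), this gives the second bound. □

### Proof of Proposition 4.2 (Unrolling)

Here and in the next two proofs, put

$$B'=\rho+1+3B^2e^{2B},\qquad\mu=e^{2B'},$$

so that $|q_n'(z)|\le\mu|z|$ for $|z|\le B'$.

**Local convergence.** Let $\xi=\xi(x)+e$ with $|e|\le1$, and put $w_n=\langle\alpha_n,(0,e)\rangle$. Triangularity and Lemma 3.1 give $w_n^2\le\sum_{k<n}e_k^2$ and $\sum\lambda_nw_n^2\le4|e|^2$. With $b_n=\mu\sqrt{\lambda_n}|z_n(x)|$,

$$|\Phi_x(\xi)_n-\xi_n(x)|\le b_n|w_n|+\mu\sqrt{\lambda_n}\,w_n^2 .$$

Let $\Gamma_n=\prod_{k\le n}(1+16b_k^2)$ and $[e]^2=\sum e_n^2/\Gamma_n$. Then $[e]\le|e|\le G[e]$, where $G=\exp(32\mu^2B^2)$. Telescoping gives $\sum_{n>k}b_n^2/\Gamma_n\le1/(16\Gamma_k)$. Consequently

$$[\Phi_x(\xi)-\xi(x)]\le\tfrac14[e]+2\mu G^2[e]^2,$$

which is at most $\frac12[e]$ when $[e]\le\theta:=1/(8\mu G^2)$. So if the iteration starts within $\theta$ of $\xi(x)$, its $j$-th iterate is within $2^{-j}G\theta\le2^{-j}$ of $\xi(x)$.

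**Continuation.** Each $z_n$ is 1-Lipschitz, so

$$|\xi_n(x)-\xi_n(x')|\le\mu\sqrt{\lambda_n}\,(|z_n(x)|+|z_n(x')|)\,|x-x'| .$$

Thus $\xi$ is $4\mu B$-Lipschitz on $B_\rho$, and $\xi(0)=0$. Raise $\tau$ from $0$ to $1$ in $\lceil8\mu B\rho/\theta\rceil$ equal steps, with $\lceil\log_2(2G)\rceil$ iterations at each value. The iterations reduce the error from $\theta$ to $\theta/2$, and the next step moves the fixed point by at most $\theta/2$. Let $T$ be the first index with $\tau_T=1$. □

### Two sampling lemmas

**Lemma B.2.** *Let $\mathcal A$ be a subset of the unit ball of a Hilbert space, and let $|y|\le\Lambda$. For each $r>0$ there is a sum $\hat y$ of at most $(\Lambda/r)^2$ terms $\pm r\alpha$, $\alpha\in\mathcal A$, such that $|\langle\alpha,y-\hat y\rangle|\le r$ for all $\alpha\in\mathcal A$.*

*Proof.* Start at $\hat y=0$. Whenever some $\alpha$ violates the inequality, adding one of $\pm r\alpha$ reduces $|y-\hat y|^2$ by more than $r^2$. □

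**Lemma B.3.** *For $i\le S$, let $|\alpha_i|\le1$, let $a_i\ge0$, and let $g_i$ be Hilbert-space vectors with $|g_i|\le g$. Suppose $q_i(0)=0$ and $|q_i'(z)|\le\mu|z|$ on $[-B,B]$. With $A^2=\|\sum a_i^2\alpha_i\alpha_i^\top\|$,*

$$\mathbb E\sup_{|y|\le B}\Bigl|\sum_i\chi_ia_i\,q_i(\langle\alpha_i,y\rangle)\,g_i\Bigr|\le C\mu B^2gA\log^{3/2}(2S).$$

*Proof.* By scaling, assume $\mu=B=g=1$, and write $z_i=\langle\alpha_i,y\rangle$. Apply Lemma B.2 with $r=2^{-j}$, and soft-threshold each $\langle\alpha_i,\hat y\rangle$ at level $r$. The resulting vector $z^j$ satisfies $|z_i^j|\le|z_i|$ and $|z^j_i-z_i|\le2^{1-j}$, and $z^0=0$. As $y$ varies, $z^j$ takes at most $(2S+1)^{4^j}$ values.

The increments $\Delta^j_i=q_i(z_i^j)-q_i(z_i^{j-1})$ satisfy $|\Delta_i^j|\le6\cdot2^{-j}|z_i|$. Hence $\sum_i(a_i\Delta_i^j)^2\le36\cdot4^{-j}A^2$. There are at most $(2S+1)^{2\cdot4^j}$ increment vectors. By (5) and a union bound, level $j$ contributes at most $CA\sqrt{\log(2S)}$ to the expectation.

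Stop at $j=\lceil\log_2(2S)\rceil$. The remainder is at most $S^{-1}\sum a_i|z_i|\le A$. □

### Proof of Proposition 4.3 (Uniform Sampling)

Make $S$ independent draws. Each selects $k\in I$ with probability $\pi_k$ and selects nothing otherwise, as (4) permits. For $k\in I$, let $t_k$ be the number of selections of $k$ divided by $S\pi_k$, so that $\mathbb Et_k=1$. Let $t'$ be an independent copy of $t$. Put

$$K=S\delta^2,\qquad\kappa_1=K^{-1/2}\log^{3/2}(2S).$$

Taking $S$ to be a large constant multiple of $\delta^{-2}\log^3(1/\delta)$ makes $\kappa_1$ smaller than any prescribed constant.

**(a)** For $k\in I$, let $g_k=m_k^{-1/2}(\sqrt{t'_n\pi_n}\,J_{nk})_n$. Then $|g_k|^2$ has mean at most $2$. It is a nonnegative constant plus $S$ independent terms in $[0,1/K]$. Since $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$ for $X\in[0,1]$, it follows that $\mathbb Ee^{K|g_k|^2}\le e^{3.5K}$.

Let $g$ be the maximum of $|g_k|$ over the neurons selected by $t$. By independence, $\mathbb Ee^{Kg^2}\le Se^{3.5K}$. For small $\kappa_1$, this gives $\mathbb Eg^2\le4$ and $\mathbb P(g^2>4)\le\frac1{10}$.

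**(b)** Let $M=\sum t_k\lambda_k\alpha_k\alpha_k^\top$, so that $\|\mathbb EM\|\le4$. If draw $i$ selects $k$, it contributes $a_i^2\alpha_k\alpha_k^\top$, where $a_i^2=1/(Sm_k)\le1/K$. An empty draw has $a_i=0$. Symmetrize and apply Lemma B.3 with $q_i(z)=z^2$ and $g_i=a_i$:

$$\mathbb E\|M-\mathbb EM\|\le C\kappa_1\bigl(4+\mathbb E\|M-\mathbb EM\|\bigr)^{1/2}.$$

For small $\kappa_1$, therefore, $\mathbb E\|M\|\le5$ and $\mathbb P(\|M\|>5)\le\frac1{10}$.

**(c)** By definition,

$$\|\ell^t(y)\|_{t'}=\Bigl|\sum_{k\in I}(t_k-1)\lambda_k\sqrt{m_k}\,q_k(\langle\alpha_k,y\rangle)\,g_k\Bigr| .$$

Conditionally on $t'$, this is a centered sum over the draws, and draw $i$ has coefficient $a_i/\sqrt S$. Symmetrization, Lemma B.3 and Cauchy–Schwarz give

$$\mathbb E\sup_{|y|\le B}\|\ell^t(y)\|_{t'}\le C_\rho S^{-1/2}\log^{3/2}(2S)\,\bigl(\mathbb Eg^2\,\mathbb E\|M\|\bigr)^{1/2}\le C_\rho\kappa_1\delta .$$

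For small $\kappa_1$, (c) fails with probability at most $\frac1{10}$. All six conditions therefore hold together with probability at least $\frac25$. □

### Proof of Theorem 4.1 (Size-Free Compression)

**The student.** Take $t,t'$ from Proposition 4.3, with $\kappa$ chosen below. Let $t^j=t$ for even $j$ and $t^j=t'$ for odd $j$. Define $\hat z^j$ on the support of $t^j$ by

$$\hat z^0_n=\tau_0\langle v_n,x\rangle,\qquad\hat z_n^{j+1}=\tau_{j+1}\langle v_n,x\rangle+\sum_kJ_{nk}\,t_k^j\,r_k(\hat z_k^j). \tag{11}$$

Let $z_n^j=\langle\alpha_n,y^j\rangle$ and $e^j=\hat z^j-z^j$. Let $p_k^j$ be the secant slope of $q_k$ between $z^j_k$ and $\hat z_k^j$, or its derivative if they coincide. Then $e^0=0$ and

$$e^{j+1}=V^{t^j}_{p^j}e^j+\ell^{t^j}(y^j). \tag{12}$$

**Stability.** Choose the following constants in order. All depend only on $\rho$:

$$G_1=e^{320\mu^2B^2},\quad\gamma=\frac1{32\mu BG_1},\quad T_1=T+\lceil\log_2\tfrac1\gamma\rceil,\quad\kappa=\frac{\gamma}{G_1((9\mu B)^{T_1}+2)} .$$

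The claim is that, for all $j$ and all $x\in B_\rho$,

$$\|e^j\|_{t^j}\le\gamma\delta,\qquad\max_n|\hat z_n^j|\le B'. \tag{13}$$

This is clear for $j=0$. Assume it up to index $j$. Since $m_k\ge\delta^2$ on $I$, one has $|e^j|_{t^j}\le\gamma$. Also $|p^j_k|\le\mu(|z_k^j|+|e_k^j|)$, so (b) gives $|p^j|_{t^j}\le4\mu B$. From (11), $|J_{nk}|\le1$ and (b),

$$|\hat z_n^{j+1}|\le\rho+\tfrac12e^{2B}|z^j|_{t^j}^2+|p^j|_{t^j}|e^j|_{t^j}\le B' .$$

It remains to bound $e^{j+1}$. For $j<T_1$, equation (12), Lemma B.1 and (c) give

$$\|e^{j+1}\|_{t^{j+1}}\le8\mu B\|e^j\|_{t^j}+\kappa\delta\le(9\mu B)^{j+1}\kappa\delta .$$

For $j\ge T_1$, one has $|y^j-y(x)|\le\gamma$. Split $p^j=p'+p''$ with

$$|p'_k|\le\mu|z_k(x)|,\qquad|p_k''|\le\mu\bigl(|z_k^j-z_k(x)|+|e_k^j|\bigr).$$

By (b), $|p''|_{t^j}\le4\mu\gamma$. Form $\Omega$ from $c_k=\mu^2(t_k+t_k')\lambda_kz_k(x)^2$. It does not depend on $j$, and $1\le\Omega_n\le G_1^2$ by (b). Put $E_j=\|\Omega^{-1/2}e^j\|_{t^j}$. The two parts of Lemma B.1 give

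$$E_{j+1}\le\tfrac14E_j+8\mu\gamma G_1E_j+\kappa\delta\le\tfrac12E_j+\kappa\delta .$$

In both cases $\|e^{j+1}\|_{t^{j+1}}\le G_1((9\mu B)^{T_1}+2)\kappa\delta=\gamma\delta$. This proves (13).

**Assembly.** Let $D=T+\lceil\log_2(1/\delta)\rceil$. By (13) and Propositions 4.2 and 3.2, the function $f(0)+\hat z_*^D$ is within $C_\rho\delta$ of $f$. Choose $\delta$ to be a small constant multiple of $\eta$, so that this error is at most $\eta/2$.

One step of (11) evaluates at most $S$ neurons $\sigma(\beta_k+\hat z^j_k)$. It also passes on at most $S$ numbers $\hat z_k^j$ and at most $2S+1$ forms $\langle v_n,x\rangle$. If $\sigma'(b)\ne0$, then

$$\frac{\sigma(b+hz)-\sigma(b)}{h\sigma'(b)}\to z\qquad(h\to0)$$

uniformly on bounded sets. So one neuron passes a number to any desired accuracy. The result is an ordinary network of width $4S+1$ and depth $D$.

**Lower bound.** Choose $b$ and $0<r\le\rho$ such that $|\sigma''|\ge c_0>0$ on $[b-r,b+r]$. Consider the teacher $f(x)=d^{-1/2}\sum_{j\le d}\sigma(x_j+b)$ on $\mathbb R^d$. A student with fewer than $d$ first-layer neurons is constant on the line spanned by some $v$ with $|v|=r$. Therefore

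$$4\eta\ge|f(v)+f(-v)-2f(0)|\ge c_0r^2/\sqrt d .$$

This is a contradiction whenever $d<(c_0r^2/4\eta)^2$. □

### A width lemma

**Lemma B.4.** *Let $f$ be 1-Lipschitz and let $e_1,\dots,e_M$ be orthonormal. Suppose $|a_j|+r\le R$ and $f(a_j+re_j)-f(a_j)\ge\gamma>2\eta$ for all $j$. Any network within $\eta$ of $f$ on $B_R$ has at least $M(\gamma-2\eta)^2/r^2$ first-layer neurons.*

*Proof.* Let $P$ project onto the span of the $n$ first-layer weight vectors. Some $j$ satisfies $|Pe_j|^2\le n/M$. The network takes the same value at $a_j$ and $a_j+r(e_j-Pe_j)$. Hence $2\eta\ge\gamma-r\sqrt{n/M}$. □

### Proof of Theorem 5.1 (Dependence on Viscosity)

**Upper bound.** By Proposition 3.2, $|f-\tilde f|\le\eta/3$ for some $\delta$ with $\log(1/\delta)\le C(\rho^2\log\rho+\rho\log(\rho/\eta))$. On $[-2\rho,2\rho]$, each surviving $r_k$ is $L_k$-Lipschitz, where $L_k=e^{4\rho}\lambda_k$. By (4), $\sum_IL_k\le A:=e^{4\rho}\delta^{-2}$.

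Apply the neurons one at a time. The centered network $\tilde f$ is then a composition of nonexpansive maps fixing $0$. Given $\Delta>0$, cut this composition greedily into at most $2A/\Delta+1$ blocks, each with either one nonlinear neuron or total mass $a=\sum L_k\le\Delta$. Keep the blocks of the first kind. A block of the second kind has the form

$$h\mapsto Uh+\sum_kg_k\,r_k(z_k),\qquad z_k=\langle w_k,h\rangle+\sum_{l<k}J_{kl}\,r_l(z_l),$$

where $U$ is linear, $|g_k|,|w_k|\le1$, and the sums run over the block. For $|h|\le2\rho$, replacing each $z_k$ by $\langle w_k,h\rangle$ changes the value by at most $2\rho a^2$.

Next draw $K$ neurons of the block with probabilities $L_k/a$, and weight each by $a/(KL_k)$. The sampling error, uniformly over $|h|\le2\rho$, is $2\rho a$ times the uniform deviation of the functions

$$k\mapsto\langle u,g_k\rangle\cdot\frac{r_k(\langle w_k,h\rangle)}{2\rho L_k},\qquad|u|\le1,\ |h|\le2\rho .$$

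Both factors lie in $[-1,1]$ and have Rademacher complexity at most $CK^{-1/2}$, the second by contraction. The identity $4xy=(x+y)^2-(x-y)^2$ and a further contraction give the same bound for their product. Some sample thus has error at most $C\rho aK^{-1/2}$.

Because the original blocks are nonexpansive, the errors add, to a total of at most $C\rho A(\Delta+K^{-1/2})$. Choose $\Delta$ and $K^{-1/2}$ of order $\eta/(\rho A)$, so that this total is at most $\eta/3$. By induction over the blocks, the perturbed states then stay in $B_{2\rho}$, as required.

There remain $S\le(\rho A/\eta)^C$ neurons. Each pre-activation is affine in $x$ and in the outputs of earlier neurons. Evaluating one neuron per layer, while passing on $S+1$ partial sums, gives a student with $O(S^2)$ neurons.

For both lower bounds, identity neurons may be used in the teacher. For softplus and log-cosh they are the locally uniform limit of $\sigma(z+b)-\sigma(b)$ as $b\to\infty$.

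**Log-cosh.** The soft maximum and minimum

$$M_\pm(a,b)=\pm\tfrac1{\sqrt2}\log\bigl(e^{\pm\sqrt2a}+e^{\pm\sqrt2b}\bigr)=\tfrac1{\sqrt2}\Bigl(\tfrac{a+b}{\sqrt2}\pm\sigma\bigl(\tfrac{a-b}{\sqrt2}\bigr)\pm\log2\Bigr)$$

consist of an orthogonal map, two neurons and a unit readout. A read-once formula in these gates therefore has all spectral norms at most one. The gates differ from $\max$ and $\min$ by at most $e^{-|a-b|}$, and $M_-\le\min$.

Take a complete binary tree of depth $k$, with one input at each leaf and one input $x_e$ on each edge. Put $\theta=2+\log(20k)$. An edge sends the value $p$ of its lower endpoint to $M_-(p,x_e-\theta)$. A node applies $M_+$ to its two incoming edges, and $f$ is the value at the root.

Let $a_j$ equal $2\theta$ on the path to leaf $j$ and zero elsewhere, and let $e_j$ be the coordinate vector of that leaf. At $a_j+pe_j$ with $p\in\{0,1\}$, every edge off the path carries at most $-\theta$. Inductively, each of the $2k$ gates on the path changes the value by at most $e^{2-\theta}$, for a total of at most $\frac1{10}$. Thus $f(a_j+e_j)-f(a_j)\ge0.8$.

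The condition $|a_j|+1=2\theta\sqrt k+1\le\rho$ allows $k\ge c\rho^2/\log^2\rho$. Lemma B.4 with $\eta=\frac14$ then gives at least $2^k/12$ neurons.

**Softplus.** Let $\beta=\rho/(2\sqrt2)$ and $M=\lfloor e^\beta\rfloor$. Append to $x\in\mathbb R^M$ a coordinate $h_0=0$. For $j=1,\dots,M$ in turn, apply

$$h\mapsto h-\sigma(\langle w_j,h\rangle-\beta)\,w_j,\qquad w_j=(e_j-e_0)/\sqrt2 ,$$

and output $h_0$. Each step is an admissible layer in an orthonormal basis containing $w_j$, because $z-\sigma(z-\beta)=\beta-\sigma(\beta-z)$.

The coordinate $h_0$ never decreases. At $x=0$, each step adds at most $e^{-\beta}$ to it, so $f(0)\le1$. At $x=\rho e_j$, step $j$ raises it to at least $h_0+(\rho-h_0)/2-\rho/4\ge\rho/4$. For $\rho>20$, Lemma B.4 with $\eta=\rho/20$ gives at least $M/100$ neurons. □

### Proof of Proposition 5.2 (Smoothness Does Not Suffice)

After a translation and a change of sign, $\sigma(z)=z-c_0z^k+O(z^{k+1})$, with $c_0>0$ and $k\ge3$ odd. Identity neurons are available as limits of $\sqrt n\,\sigma(z/\sqrt n)$, which is computed by $n$ neurons with unit input and output vectors.

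Let $n=M+1$ be a power of two. Let $H$ consist of the $M$ columns of a Hadamard matrix that are orthogonal to its column $\mathbf 1$. Say that a network is in state $(a,b)$ if it maps $0$ to $0$, and each $Re_j$ to $(\sqrt a\,e_j,\sqrt b)$. A linear contraction reaches the state $(R^2/2,R^2/(2M))$.

For small $t>0$, a linear isometry maps $(\sqrt a\,e_j,\sqrt b)$ to

$$\bigl(\sqrt{a-nt^2}\,e_j,\ \sqrt{b-nt^2/4},\ tHe_j+\tfrac t2\mathbf 1\bigr).$$

Apply $z\mapsto\sigma(z-\frac32t)-\sigma(-\frac32t)$ to the last $n$ coordinates. They become $t_1He_j+t_2\mathbf 1$, where, up to $O(t^{k+1})$,

$$t_1=t-c_02^{k-1}t^k,\qquad t_2=\tfrac t2+c_0\bigl(2^{k-1}-(\tfrac32)^k\bigr)t^k .$$

Recombine the coordinates by the adjoint of the corresponding isometry. This lowers $a$ by $n(t^2-t_1^2)$ and raises $b$ by $n(t_2^2-t^2/4)$. As $t\to0$, the ratio of gain to loss tends to $\frac12-(\frac34)^k>\frac1{16}$.

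Repeat with a fixed small $t$ until $a\le R^2/4$. Then $b\ge R^2/64$, so the last coordinate satisfies $f(Re_j)-f(0)\ge R/8$ for every $j$. By Lemma B.4, a student with error $R/32$ needs $cM$ neurons, and $M$ is arbitrary. □

### Proof of Theorem 6.1 (One Hidden Layer and Learning)

For both activations, $\sigma$ is holomorphic and $|\sigma'|\le1$ on the strip $|\operatorname{Im}z|<\frac12$.

**Taylor tensors.** Wiener's inequality states that a function $\sum c_jz^j$ bounded by one on the unit disc has $|c_j|\le1-|c_0|^2$ for $j\ge1$. Applied to $\sigma_n'(z/2)$, it gives $q_n(z)=\sum_{j\ge2}q_{nj}z^j$ with $|q_{nj}|\le2^{j-2}$.

Near zero, write $y(x)=\sum_{k\ge1}Y_kx^{\otimes k}$, where $Y_1x=(x,0)$. Put $z_n^{[i]}=Y_i^\top\alpha_n$. For $k\ge2$, the input rows of $Y_k$ vanish, and its row $n$ is defined by substitution:

$$\sqrt{\lambda_n}\sum_{j\ge2}q_{nj}\sum_{i_1+\dots+i_j=k}z_n^{[i_1]}\otimes\dots\otimes z_n^{[i_j]} .$$

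By Lemma 3.1, $|z_n^{[i]}|\le\|Y_i\|$, and the matrix with rows $\sqrt{\lambda_n}z_n^{[i]}$ has norm at most $2\|Y_i\|$. For a unit vector $a$ and any tensors $U_n$, the inequality $\|XY\|_F\le\|X\|\,\|Y\|_F$ therefore gives

$$\Bigl|\sum_na_n\sqrt{\lambda_n}\,z_n^{[i]}\otimes U_n\Bigr|\le2\|Y_i\|\max_n|U_n| .$$

It follows that

$$\|Y_k\|\le\sum_{j\ge2}2^{j-1}\sum_{i_1+\dots+i_j=k}\|Y_{i_1}\|\cdots\|Y_{i_j}\| .$$

The partial sums $Z_K=\sum_{k\le K}16^{-k}\|Y_k\|$ thus satisfy $Z_{K+1}\le\frac1{16}+2Z_K^2/(1-2Z_K)$. By induction, $Z_K\le\frac18$. Hence the degree-$k$ Taylor term $f_k$ of $f$ is given by a tensor of Euclidean norm at most $16^k$.

**Continuation to the ball.** On the strip, $|\operatorname{Im}\sigma_n(z)|\le|\operatorname{Im}z|$ and $|\sigma_n(z)|\le|z|$. For $x\in B_\rho$, the function $\varphi(t)=f(tx)-f(0)$ is therefore holomorphic on $|\operatorname{Im}t|<1/(2\rho)$, with $|\varphi(t)|\le\rho|t|$.

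The map $\psi(\omega)=\frac2{\pi\rho}\operatorname{artanh}\omega$ sends the unit disc onto this strip. It has nonnegative Taylor coefficients, and $\psi(\omega_0)=1$ at $\omega_0=\tanh(\pi\rho/2)\le1-e^{-\pi\rho}$. By Parseval's identity, every Taylor coefficient of $\varphi\circ\psi$ has modulus at most $\frac2\pi\|\operatorname{artanh}\|_{H^2}<1$.

Truncate the series of $\varphi\circ\psi$ at degree $K=\lceil e^{\pi\rho}(\pi\rho+\log(3/\eta))\rceil$, and evaluate at $\omega_0$. The error is at most $\eta/3$. The resulting approximation of $f$ is

$$P(x)=f(0)+\sum_{k=1}^K\gamma_kf_k(x),$$

where $\gamma_k\in[0,1]$ is the degree-$K$ truncation of $\psi^k$ evaluated at $\omega_0$.

The kernel $\mathcal K(x,x')=\sum_{k=0}^K(\langle x,x'\rangle/2\rho^2)^k$ satisfies $\mathcal K(x,x)\le2$ on $B_\rho$. By the tensor bound, $P-f(0)$ has norm at most $\Lambda=(32\rho)^K\le\eta^{-\exp(C\rho)}$ in its reproducing kernel Hilbert space.

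**Claim 1.** By Lemma B.2, $P-f(0)$ is uniformly within $\eta/3$ of a combination of at most $18\Lambda^2/\eta^2$ functions $\mathcal K(\cdot,x')$. Each is a polynomial of degree at most $K$ in one linear form. Choose $b$ at which no derivative of $\sigma$ of order at most $K$ vanishes. Finite differences show that, as $h\to0$, the $K+1$ neurons $\sigma(b+jhz)$, $0\le j\le K$, approximate every such polynomial arbitrarily well (Pinkus, 1999). This proves Claim 1.

**Claim 2.** For a convex $G$-Lipschitz loss, $m$ steps of averaged stochastic gradient descent have expected excess risk at most $G\Lambda'/\sqrt m$ against every vector of norm at most $\Lambda'$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Take $G=\sqrt2$, $\Lambda'=\Lambda+\rho$ and $m=O(\Lambda'^2/\eta^2)$. The algorithm makes $O(m^2)$ kernel evaluations, each of cost $O(d+K)$. Since $|P-f|\le\eta/3$, Claim 2 follows. □

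## Appendix C. Discussion and Limitations

**Constants.** Theorem 4.1 is sharp in $\eta$ up to logarithmic factors, but its constant is an iterated exponential in $\rho$. Theorem 5.1 is nearly sharp in $\rho$, but its power of $1/\eta$ grows with $\rho$. A single bound sharp in both is not proved. The exponent in Theorem 6.1 is exponential in $\rho$ and is not claimed to be optimal.

**Softplus.** At accuracy $R/20$, the logarithm of the effective size lies between $c\rho$ and $C\rho^2\log\rho$. The nearly quadratic lower bound is proved only for log-cosh, at accuracy $\varepsilon/4$.

**The student.** Its weights are not spectrally normalized, and only its values are compared with those of the teacher. Whether the rate $\widetilde O(\eta^{-2})$ can be attained by normalized students, or at constant depth, remains open.
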